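# Boosting Inside a Bregman Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Nielsen (2009) stated that one boosting algorithm, ULS, converges to the optimum of every strictly convex surrogate. Their argument, like the convergence theory of Bregman projections, follows the weights of the examples and relies on Legendre duality. In this paper, we give a short proof that uses the surrogate itself. We subtract from the risk its tangent at a cluster point of the margins, and show that the algorithm cannot leave a small sublevel set of the difference. Convergence of the margins, of the weights and of the risk follows at once. The proof needs only compactness and convexity in one variable. It allows arbitrary blocks of features, arbitrary delays between updates, and optima at infinity.

## 1 Introduction

This paper gives an elementary proof of the main theorem of Nock and Nielsen [8, Theorem 1] (see also [7]). The theorem says that algorithm ULS, whose instances include AdaBoost and boosting with the logistic and squared losses, minimizes any strictly convex surrogate over linear separators. There are two difficulties: the minimum may not be attained, and a feature may wait arbitrarily long between two updates.

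The proof in [8] rewrites the risk as a Bregman divergence on weights, measures progress with a Pythagorean identity, and identifies the optimum through two dual projection problems. It proves optimality once the weights have stopped moving, but does not carry out the passage to the limit for runs that never stop. Complete analyses of greedy boosting use auxiliary functions and duality [3], a primal-dual study of twice differentiable monotone losses [11], or a general theory of minimizers at infinity [4]. The analysis of coordinate descent in [6] assumes that a minimizer exists.

The closest earlier work is on Bregman projections [2,12], in particular that of Bauschke and Borwein [1] and Kiwiel [5], who allow an arbitrary order of updates. From this literature we borrow a classical idea: the divergence to a cluster point cannot grow while the algorithm processes only constraints that this point satisfies. To apply that theory to ULS, one passes to the conjugate loss and controls its divergence at the boundary of its domain (see [9] on these conditions). One then shows that consecutive weights get close, and finally returns from the weights to the risk.

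In this paper, we show that these four steps can be dropped. We work with the margins, and a single comparison of risks shows that a feature with nonzero edge at a cluster point is never selected near that point. Our contribution is this shorter proof. It uses no result from the papers cited.

Section 2 presents the setting and the algorithm. Section 3 proves the one lemma we need. Section 4 proves the theorem, discusses its scope, and recovers the convergence rate of [8].

## 2 Learning Settings

### 2.1 Linear Separators and Surrogates

We are given examples $(\boldsymbol{o}_i,y_i^*)$, $i=1,\dots,m$, with $y_i^*\in\{-1,+1\}$, and real-valued features $h_1,\dots,h_T$. The $m\times T$ matrix $\mathrm{M}$ has entries $m_{it}\doteq-y_i^*h_t(\boldsymbol{o}_i)$ and columns $\boldsymbol{m}_t$. A linear separator (LS) is a classifier $H\doteq\sum_t\alpha_th_t$. Its unnormalized *margins* $y_i^*H(\boldsymbol{o}_i)$ form the vector $\boldsymbol{x}=-\mathrm{M}\boldsymbol{\alpha}$.

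**Definition 1.** *A strictly convex loss (SCL) with domain $\mathbb{R}$ is a differentiable, strictly convex function $\psi:\mathbb{R}\to[0,\infty)$ with $\psi'(0)<0$.*

These are exactly the losses that ULS accepts in [8]. The *risk* and the *weights* at $\boldsymbol{x}$ are

$$F(\boldsymbol{x})\doteq\sum_i\psi(x_i)\ ,\qquad \boldsymbol{w}(\boldsymbol{x})\doteq-(\psi'(x_1),\dots,\psi'(x_m))\ .$$

The *edge* of $h_t$ on weights $\boldsymbol{w}$ is $-\boldsymbol{m}_t^\top\boldsymbol{w}$. The optimal risk over LS is $\varepsilon_\star\doteq\inf\{F(\boldsymbol{x}):\boldsymbol{x}\in\mathrm{Im}\,\mathrm{M}\}$.

### 2.2 The Algorithm

> **Algorithm 1:** ULS$(\mathrm{M},\psi)$
>
> Let $\boldsymbol{\alpha}_1\leftarrow\boldsymbol{0}$. Write $H_j\doteq\sum_t\alpha_{j,t}h_t$, $\ \boldsymbol{x}_j\doteq-\mathrm{M}\boldsymbol{\alpha}_j$ and $\boldsymbol{w}_j\doteq\boldsymbol{w}(\boldsymbol{x}_j)$.
>
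> **For** $j=1,2,\dots$, select $\mathcal{T}_j\subseteq\{1,\dots,T\}$ and let $\boldsymbol{\alpha}_{j+1}\leftarrow\boldsymbol{\alpha}_j+\boldsymbol{\delta}_j$, where $\boldsymbol{\delta}_j$ is supported on $\mathcal{T}_j$ and solves
>
> $$\boldsymbol{m}_t^\top\boldsymbol{w}_{j+1}=0\ ,\quad\forall t\in\mathcal{T}_j\ .\tag{1}$$

This is the algorithm of [8] with its notation unfolded. There, the weights are $(\mathrm{M}\boldsymbol{\alpha}_j)\diamond\boldsymbol{w}_0$, where $u\diamond p\doteq g^{-1}(g(p)+u)$ coordinatewise, $g^{-1}(u)=-\psi'(-u)$ and $\boldsymbol{w}_0=g^{-1}(0)\boldsymbol{1}$. They therefore equal $\boldsymbol{w}(\boldsymbol{x}_j)$, and (1) is equation (70) of [8]. As in [8], a run presupposes that (1) is solved at each step. Subsection 4.2 relaxes this.

Equation (1) cancels the partial derivatives of the convex function $\boldsymbol{\alpha}\mapsto F(-\mathrm{M}\boldsymbol{\alpha})$ in the coordinates of $\mathcal{T}_j$. Hence

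$$\boldsymbol{x}_{j+1}\ \text{ minimizes } F \text{ over }\ \boldsymbol{x}_j+\mathrm{span}\{\boldsymbol{m}_t:t\in\mathcal{T}_j\}\ .\tag{2}$$

Some condition on the sets $\mathcal{T}_j$ is needed, since a feature that is never selected keeps a zero coefficient. We call a run *fair* if every feature is selected infinitely often, which is how we read the proviso preceding Theorem 1 in [8]. We also cover selection by a weak learner, which need not be fair. A run is *greedy* if, for some $\rho>0$ and infinitely many $j$,

$$\exists t\in\mathcal{T}_j:\quad|\boldsymbol{m}_t^\top\boldsymbol{w}_j|\ \ge\ \rho\,\|\mathrm{M}^\top\boldsymbol{w}_j\|_\infty\ .\tag{3}$$

## 3 Bregman Balls

### 3.1 Infinite Margins

As is usual in boosting [4,11], we must allow some margins to be infinite. We extend $\psi$ to $[-\infty,+\infty]$ by its limits. Then $F$ is a continuous map from the compact space $[-\infty,+\infty]^m$ to $[0,+\infty]$. Let $\mathbb{X}$ be the set on which $F$ is finite.

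Since $\psi'(0)<0$, we have $\psi(-\infty)=+\infty$. An infinite coordinate of a point of $\mathbb{X}$ must therefore be $+\infty$, and it can occur only if $\psi(+\infty)$ is finite. In that case, $\psi$ is strictly decreasing and its monotone derivative tends to $0$, so we set $\psi'(+\infty)\doteq0$.

A differentiable convex function has a continuous derivative, so $\boldsymbol{w}(\cdot)$ is now continuous on $\mathbb{X}$. Translation by a vector of $\mathbb{R}^m$ is also continuous on $\mathbb{X}$. It leaves the infinite coordinates unchanged, and these have zero weight. Thus

$$\frac{\mathrm{d}}{\mathrm{d}s}F(\boldsymbol{z}+s\boldsymbol{v})\Big|_{s=0}=-\boldsymbol{v}^\top\boldsymbol{w}(\boldsymbol{z})\ ,\quad\forall\boldsymbol{z}\in\mathbb{X},\ \forall\boldsymbol{v}\in\mathbb{R}^m\ .\tag{4}$$

### 3.2 The Risk Minus Its Tangent

The following Lemma describes the Bregman divergence of $F$ to a center that may lie at infinity.

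**Lemma 1.** *For any $\boldsymbol{z}\in\mathbb{X}$, there is a real $c$ such that*

$$D(\boldsymbol{x})\doteq F(\boldsymbol{x})+\boldsymbol{w}(\boldsymbol{z})^\top\boldsymbol{x}-c\tag{5}$$

*is nonnegative on $\mathbb{R}^m$, and a sequence $(\boldsymbol{u}_n)$ in $\mathbb{R}^m$ tends to $\boldsymbol{z}$ iff $D(\boldsymbol{u}_n)\to0$. In particular, every neighborhood of $\boldsymbol{z}$ contains a ball $\mathbb{B}_r\doteq\{\boldsymbol{x}\in\mathbb{R}^m:D(\boldsymbol{x})<r\}$ with $r>0$.*

**Proof:** Take $D(\boldsymbol{x})=\sum_id_i(x_i)$, where

$$d_i(u)\doteq\psi(u)-\psi(z_i)-\psi'(z_i)(u-z_i)$$

and the last term is omitted if $z_i=+\infty$. This has the form (5). Each $d_i$ tends to $0$ at $z_i$. It is strictly decreasing to the left of $z_i$ and, if $z_i$ is finite, strictly increasing to the right. So $d_i$ is nonnegative, and it is bounded away from $0$ outside any neighborhood of $z_i$. Summing over $i$ gives all the claims. □

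## 4 Applications to Boosting

### 4.1 Convergence to the Optimum

**Theorem 1.** *For any $\mathrm{M}$, any SCL $\psi$ with domain $\mathbb{R}$, and any fair or greedy run of ULS, the margins $\boldsymbol{x}_j$ converge to a point $\boldsymbol{z}\in\mathbb{X}$, the weights converge to $\boldsymbol{w}(\boldsymbol{z})\in\mathrm{Ker}\,\mathrm{M}^\top$, and*

$$\lim_jF(\boldsymbol{x}_j)=F(\boldsymbol{z})=\varepsilon_\star\ .$$

*If some $H_\star\in\mathrm{LS}$ attains $\varepsilon_\star$, then $H_j\to H_\star$ on the sample. If in addition $\mathrm{M}$ has independent columns, then $\boldsymbol{\alpha}_j$ converges to the coefficients of $H_\star$, so that $H_j\to H_\star$ on every observation.*

**Proof:** By compactness, $(\boldsymbol{x}_j)$ has a cluster point $\boldsymbol{z}\in[-\infty,+\infty]^m$. The risks are nonincreasing by (2) and $F$ is continuous, so

$$F(\boldsymbol{x}_j)\downarrow F(\boldsymbol{z})\ .\tag{6}$$

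In particular, $\boldsymbol{z}\in\mathbb{X}$. Take $D$ from Lemma 1, and let $\mathcal{A}\doteq\{t:\boldsymbol{m}_t^\top\boldsymbol{w}(\boldsymbol{z})\ne0\}$.

*Step 1: near $\boldsymbol{z}$, no feature of $\mathcal{A}$ is selected.* For each $t\in\mathcal{A}$, (4) gives a real $s_t$ with $F(\boldsymbol{z}+s_t\boldsymbol{m}_t)<F(\boldsymbol{z})$. Since $\mathcal{A}$ is finite, continuity and Lemma 1 give $r>0$ such that

$$F(\boldsymbol{x}+s_t\boldsymbol{m}_t)<F(\boldsymbol{z})\ ,\quad\forall\boldsymbol{x}\in\mathbb{B}_r,\ \forall t\in\mathcal{A}\ .\tag{7}$$

Suppose $\boldsymbol{x}_j\in\mathbb{B}_r$. If $\mathcal{T}_j$ contained some $t\in\mathcal{A}$, then (2) and (7) would give $F(\boldsymbol{x}_{j+1})<F(\boldsymbol{z})$, contradicting (6).

*Step 2: the run is trapped in $\mathbb{B}_r$.* If $\boldsymbol{x}_j\in\mathbb{B}_r$, then Step 1 shows that $\boldsymbol{x}_{j+1}-\boldsymbol{x}_j$ is a combination of columns orthogonal to $\boldsymbol{w}(\boldsymbol{z})$. By (5),

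$$D(\boldsymbol{x}_{j+1})-D(\boldsymbol{x}_j)=F(\boldsymbol{x}_{j+1})-F(\boldsymbol{x}_j)\le0\ ,\tag{8}$$

and so $\boldsymbol{x}_{j+1}\in\mathbb{B}_r$. Since $\boldsymbol{z}$ is a cluster point, a subsequence of $D(\boldsymbol{x}_j)$ tends to $0$. The run therefore enters $\mathbb{B}_r$ and stays there, and (8) forces $D(\boldsymbol{x}_j)\to0$. Lemma 1 gives $\boldsymbol{x}_j\to\boldsymbol{z}$, hence $\boldsymbol{w}_j\to\boldsymbol{w}(\boldsymbol{z})$.

*Step 3: the center is optimal.* By Steps 1 and 2, features of $\mathcal{A}$ are selected only finitely often. For a fair run, this means $\mathcal{A}=\emptyset$. For a greedy run, it means that the left-hand side of (3) tends to $0$, so again $\mathcal{A}=\emptyset$. Thus $\mathrm{M}^\top\boldsymbol{w}(\boldsymbol{z})=\boldsymbol{0}$, and (5) reads $D=F-c$ on $\mathrm{Im}\,\mathrm{M}$. Taking the limit along $(\boldsymbol{x}_j)$ gives $c=F(\boldsymbol{z})$, so

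$$F(\boldsymbol{x})-F(\boldsymbol{z})=D(\boldsymbol{x})\ge0\ ,\quad\forall\boldsymbol{x}\in\mathrm{Im}\,\mathrm{M}\ .\tag{9}$$

With (6), this proves $F(\boldsymbol{z})=\varepsilon_\star$.

Finally, if $\boldsymbol{x}_\star=-\mathrm{M}\boldsymbol{\alpha}_\star$ attains $\varepsilon_\star$, then $D(\boldsymbol{x}_\star)=0$ by (9), and $\boldsymbol{x}_\star=\boldsymbol{z}$ by Lemma 1. Hence $\mathrm{M}\boldsymbol{\alpha}_j\to\mathrm{M}\boldsymbol{\alpha}_\star$, which gives the last two claims. □

Table 1 shows what replaces each part of the argument on weights.

**Table 1.** Ingredients of the proof by Bregman projections, and their replacements

| On the weights | On the margins |
|---|---|
| Legendre conjugate, projections and Pythagorean identity | The linear term of (5) is unchanged in (8) |
| Behavior of the conjugate divergence where weights vanish | Monotonicity of $d_i$ in Lemma 1 |
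| Proof that $\boldsymbol{w}_{j+1}-\boldsymbol{w}_j\to\boldsymbol{0}$ | One trial step per feature in (7) |
| Duality between optimal weights and optimal risk | The tangent inequality $D\ge0$ in (9) |

### 4.2 Scope of the Theorem

In [8], the conclusion is phrased as convergence to a classifier that realizes the minimum. Two examples show that the distinctions made in Theorem 1 are necessary.

- *The limit may be infinite.* Take $\psi(u)=e^{-u}$, and let $-\mathrm{M}$ have columns $(1,-1,1)$ and $(-1,1,1)$, an instance due to Schapire [10]. The risk is $2\cosh(\alpha_1-\alpha_2)+e^{-\alpha_1-\alpha_2}$. Every single-feature step exists, but no LS attains the infimum $2$. Here $\boldsymbol{z}=(0,0,+\infty)$.
- *With dependent columns, the output may diverge off the sample.* Let $\boldsymbol{m}_1=\boldsymbol{m}_2=(1,-1)$, with $h_1(\boldsymbol{o})\ne h_2(\boldsymbol{o})$ at some unseen $\boldsymbol{o}$. For $\mathcal{T}_j=\{1,2\}$, the choice $\boldsymbol{\delta}_j=(-1)^j(1,-1)$ solves (1), and $H_j(\boldsymbol{o})$ oscillates.

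The proof also settles every other selection rule. Steps 1 and 2 assume nothing about the sets $\mathcal{T}_j$, so margins and weights converge in *every* run. If $\mathcal{A}=\emptyset$, the limit is optimal by (9). If $\mathcal{A}\neq\emptyset$, it is not, by (7). A run therefore converges to the optimum iff the edge of each feature selected only finitely often tends to zero.

Nor does the proof need (1) to be solved exactly. This matters, since (1) has no solution in the first example when $\mathcal{T}_j=\{1,2\}$. It is enough that $\boldsymbol{\delta}_j$ be supported on $\mathcal{T}_j$, that the risk not increase, and that

$$F(\boldsymbol{x}_{j+1})\le\inf_sF(\boldsymbol{x}_j+s\boldsymbol{m}_t)+\eta_j\ ,\quad\forall t\in\mathcal{T}_j\ ,$$

with $\eta_j\to0$. Such a step always exists when $\eta_j>0$. In Step 1, choose $\eta>0$ and $r>0$ so that (7) holds with right-hand side $F(\boldsymbol{z})-\eta$. Then discard an initial segment of the run so that all remaining $\eta_j$ are below $\eta$. The rest is unchanged.

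### 4.3 Rates Under Weak Learning

For completeness, we recover the bound of [8, Theorem 2] from (2) by the standard descent estimate for smooth functions. Let $Z_j\doteq\|\boldsymbol{w}_j\|_1>0$. The weak learning assumption (WLA) at step $j$ is

$$\Big|\frac{1}{|\mathcal{T}_j|}\sum_{t\in\mathcal{T}_j}\boldsymbol{m}_t^\top\boldsymbol{w}_j\Big|\ge\gamma_jZ_j\ ,\quad\text{with }\gamma_j>0\ .$$

Let $a_{\boldsymbol{m}}\doteq\max_t\|\boldsymbol{m}_t\|_2$ and $a_Z\doteq\min_{j\le J}Z_j$, and let $a_\gamma$ be the average of $\gamma_1,\dots,\gamma_J$. As in [8], let $a_\varphi>0$ be a lower bound on the derivative of the function $g$ of Subsection 2.2. By the mean value theorem, $\psi'$ is then $(1/a_\varphi)$-Lipschitz.

**Theorem 2.** *If the WLA holds at steps $1,\dots,J$, then*

$$\varepsilon_\star\le F(\boldsymbol{x}_{J+1})\le m\psi(0)-J\,\frac{a_\varphi a_Z^2a_\gamma^2}{2a_{\boldsymbol{m}}^2}\ .$$

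*The guaranteed decrease thus exhausts the gap to the optimum within $2\psi(0)\,m\,a_{\boldsymbol{m}}^2/(a_\varphi a_Z^2a_\gamma^2)$ such steps.*

**Proof:** By the WLA, some $t\in\mathcal{T}_j$ has $e\doteq\boldsymbol{m}_t^\top\boldsymbol{w}_j$ with $|e|\ge\gamma_ja_Z$. By (2) and the Lipschitz bound,

$$F(\boldsymbol{x}_{j+1})-F(\boldsymbol{x}_j)\le\min_s\Big(-se+\frac{s^2a_{\boldsymbol{m}}^2}{2a_\varphi}\Big)=-\frac{a_\varphi e^2}{2a_{\boldsymbol{m}}^2}\ .$$

Sum over $j$, and use $F(\boldsymbol{x}_1)=m\psi(0)$, $\sum_j\gamma_j^2\ge Ja_\gamma^2$ and $\varepsilon_\star\ge0$. □
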